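\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\D}{\mathsf D}
\newcommand{\Ai}{\mathsf A}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Unbounded peak stresses for $p$-norm optimal holes around a crack}
\author{Claude}
\date{Autonomous unpublished manuscript}

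\begin{document}
\maketitle

\begin{abstract}
Baumann and Sturm observed numerically that minimising the maximal von Mises stress gives lower peaks than minimising its $p$-norm. We show that this advantage can be infinite. A crack in an infinite elastic plate, loaded by a uniform invertible remote stress, is to be enclosed by one connected hole, without a volume constraint. A circular hole has bounded stress. In contrast, for every $2\le p<\infty$ the holes minimising the renormalised $p$-norm have unbounded stress, which does not even belong to $L^{2p}_{\rm loc}$, and the peak stress diverges along every minimising sequence. Exponential aggregation also leads to unbounded stress. In a bounded circular plate we obtain the same conclusions for each $p>2$ and uncountably many crack lengths.
\end{abstract}

\section{Introduction}
A structure begins to fail where its stress is largest, so the natural objective in design for strength is the maximum of the von Mises stress. This maximum is not a differentiable function of the design. It is therefore usually replaced by an integral, such as the $p$-norm of the stress or the exponential aggregate of Kreisselmeier and Steinhauser \cite{KS}. We refer to \cite{Le} for density methods and to \cite{AJ,Pi} for level set methods. The expectation is that an optimal design for a large exponent has a nearly optimal peak stress.

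In \cite{BS} Baumann and Sturm work with the maximum itself. They derive its shape derivative and compare the resulting descent method with the $p$-norm approach, using mesh deformations that preserve the topology. At the last tabulated iterations the maximal squared von Mises stress is $262$ against $330$ for an L-bracket, and $964$ against $1417$ for a bridge. This raises the question of how large the advantage can be when the $p$-norm problem is solved exactly.

Exact results on peak stresses are known in special situations. Holes with constant boundary stress are often optimal by the maximum principle, see the survey \cite{Wh}. In \cite{Li} it is shown that, in two-phase composites under hydrostatic load, coated spheres minimise all moments of order $p\ge2$ of the hydrostatic stress as well as its maximum. There the regularisation loses nothing. Related bounds are given in \cite{AL}. For torsion, the continuity of the peak stress on convex domains is proved in \cite{BBN}. For $p=2$ it is easy to see that optimal shapes can be singular, since the cost is then essentially the compliance (Remark~\ref{rem:sharp}). We are not aware of an earlier example in which this persists for all finite $p$.

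In this paper we give such an example in plane elasticity. A straight crack has to be cut out of a plate under a uniform invertible load. The cut-out is one connected hole of arbitrary shape and area. A circular hole has a finite peak stress. For the infinite plate we prove the following.
\begin{itemize}
\item For every convex integrand satisfying Assumption~\ref{ass:W}, which includes the $p$-norms with $2\le p<\infty$ and the exponential aggregates, optimal holes exist and all have infinite peak stress. The peak diverges along every minimising sequence, also within the class of Lipschitz holes (Theorem~\ref{thm:general}).
\item For $p>2$ the stress of a $p$-norm optimal hole is not in $L^{2p}_{\rm loc}$. A hole whose cost is within $\eta$ of the minimum has peak stress at least $c\,\eta^{-1/\kappa}$, for any $\kappa>3p/2$ (Theorem~\ref{thm:pnorm}).
\item For $p>2$, if the crack is replaced by a sufficiently thin smooth obstacle, the peak stress of the optimal holes is still arbitrarily large (Corollary~\ref{cor:thin}).
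\end{itemize}
For a bounded circular plate and each $p>2$, the $L^{2p}$ norm and the peak are infinite for uncountably many crack lengths (Theorem~\ref{thm:bounded}).

The mechanism is simple. Shrinking a hole by the factor $1-t$ lowers its cost by an amount of order $t$. The crack then sticks out of the hole, and we cover the exposed piece by a disc of radius comparable to $t$. If the stress is bounded, an integral functional should charge only $o(t)$ for this disc. The difficulty is that an optimal hole is not known to have any regularity. It may have unloaded corners and crack tips, at which the slightest perturbation creates a singularity of infinite cost. Our main tool, Theorem~\ref{thm:enlarge}, enlarges an arbitrary connected hole in such a way that the new stress is bounded pointwise in terms of the maximal function of the old one.

For the elastic energy, the principle that a weak singularity releases only $o(t)$ under a crack extension of length $t$ is known from fracture mechanics \cite{CGP,BCL}. The conclusion of Theorem~\ref{thm:enlarge} is modelled on Lipschitz truncation \cite{AF}, with the difference that our modified field must again solve the equations of elasticity. We also use two known results, for which we include short proofs: stability under Hausdorff convergence of connected holes \cite{Sv,Ch}, and the Saint-Venant estimate of Kondrat'ev, Kop\'a\v{c}ek, Lekveishvili and Oleinik \cite{KKLO}. See \cite{LLN} for recent related estimates.

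\subsection*{Problem description}
Let $B(x,r)$ denote the open disc with centre $x$ and radius $r$, and let $B_r:=B(0,r)$. The norm of $L^2(\R^2)$ is denoted by $\|\cdot\|$. The plate $\D$ is either $\R^2$ or an open disc centred at the origin. It is loaded by a constant symmetric matrix $\Sigma$ with $\det\Sigma\ne0$, either at infinity or through the traction $\Sigma n$ on $\partial\D$.

A \emph{hole} is a compact connected set $E\subset\D$ with more than one point, and the elastic body is $\D\setminus E$. A hole is \emph{regular} if it is the closure of a Lipschitz domain and has connected complement. We describe stresses by Airy functions. Put
\[
\Ai\varphi:=\begin{pmatrix}\partial_{22}\varphi&-\partial_{12}\varphi\\-\partial_{12}\varphi&\partial_{11}\varphi\end{pmatrix},\qquad
X:=\{\psi\in H^2_{\rm loc}(\R^2)\mid \nabla^2\psi\in L^2(\R^2),\ \nabla^2\psi=0\text{ a.e.\ outside }\D\},
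\]
and let $\varphi_0$ be the quadratic form with $\Ai\varphi_0=\Sigma$. Let $Z(E)$ be the closure in $H^2_{\rm loc}(\R^2)$ of the functions vanishing in a neighbourhood of $E$. The stress is $\sigma_E:=\Ai\varphi_E$, where
\begin{equation}\label{eq:state}
\varphi_E\quad\text{minimises}\quad\|\Ai\varphi-\Sigma\|\quad\text{over }\varphi\in(\varphi_0+X)\cap Z(E).
\end{equation}
It vanishes a.e.\ on $E$ and equals $\Sigma$ outside $\D$.

For a regular hole, $\sigma_E$ is the usual stress of homogeneous isotropic linear elasticity with $\partial E$ free of traction. Indeed, the fields $\Ai\varphi$ in \eqref{eq:state} are exactly the equilibrated stresses. Since $\int\det\nabla^2\psi\,dx=0$ for $\psi\in X$, the complementary energy of $\Ai\varphi-\Sigma$ is a fixed multiple of $\|\Ai\varphi-\Sigma\|^2$. Thus \eqref{eq:state} is the principle of least complementary energy.

For a fixed $\beta\in(0,1)$ we define the von Mises stress of a symmetric matrix $\tau$ and the peak stress of a hole by
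\[
\sigma_M(\tau)^2:=(\tr\tau)^2-4\beta\det\tau,\qquad J_\infty(E):=\operatorname*{ess\,sup}_{\D}\sigma_M(\sigma_E).
\]
The function $\sigma_M$ is a Euclidean norm. The value $\beta=3/4$ corresponds to plane stress. Up to a constant factor, the definition in \cite{BS} corresponds to $\beta=3(\lambda+\mu)/(3\lambda+4\mu)$, where $\lambda,\mu>0$ are the Lam\'e coefficients. We compare $J_\infty$ with integrals of the following kind.

\begin{assumption}\label{ass:W}
The function $W$ on symmetric matrices is finite, convex and of class $C^2$ near $\Sigma$. Moreover $W(0)=0$, and there is $c>0$ such that
\[
\widetilde W(\tau):=W(\tau)-W(\Sigma)-DW(\Sigma):(\tau-\Sigma)\ge c\,|\tau-\Sigma|^2\quad\text{for all }\tau.
\]
\end{assumption}

This holds for $W=\sigma_M^p$ with $p\ge2$, because $s\mapsto s^{p/2}$ lies above its tangents. It also holds for $W=e^{k\sigma_M}-1$ with $k>0$, which has a positive definite Hessian at $\Sigma$ and grows faster than quadratically. The regularised cost is
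\[
J_W(E):=\int_{\D}\widetilde W(\sigma_E)\,dx\in[0,\infty],
\]
and we write $J_p$ if $W=\sigma_M^p$. If $\D$ is bounded, then $\int_\D(\sigma_E-\Sigma)\,dx=0$, and hence
\[
J_p(E)=\int_{\D\setminus E}\sigma_M(\sigma_E)^p\,dx-|\D|\,\sigma_M(\Sigma)^p.
\]
Minimising $J_p$ is then the same as minimising the $p$-norm used in \cite{BS}. For the infinite plate, $J_p$ is the corresponding excess over the plate without a hole. In that case the crack and the admissible holes are
\[
K:=[-1,1]\times\{0\},\qquad\cA:=\{E\mid E\text{ is a hole and }K\subset E\},
\]
and $\cA_{\rm reg}$ denotes the set of regular holes in $\cA$.

The disc $\overline B_1$ is admissible and has bounded stress. For $\Sigma=I$ its principal stresses are $1\pm|x|^{-2}$, so that $J_\infty(\overline B_1)=2$. No smooth hole does better, because $\tr\sigma_E$ is harmonic, tends to $2$ at infinity, and has modulus $\sigma_M(\sigma_E)$ on $\partial E$; compare \cite{Wh}.

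\paragraph{Structure of the paper}
Section~\ref{sec:state} collects estimates for the state that hold for arbitrary holes. Section~\ref{sec:enlarge} constructs the enlargement of a hole, and Section~\ref{sec:cost} estimates its cost. The lower bounds for the peak stress follow in Section~\ref{sec:lower}.

\section{State equation and a priori estimates}\label{sec:state}
The connectedness of the hole enters through the following Poincar\'e inequality.

\begin{lemma}\label{lem:poincare}
Let $E$ be a hole, $x\in E$, $0<r\le\frac12\diam E$ and $\varphi\in Z(E)$. Then, with an absolute constant $C$,
\[
\int_{B(x,r)}\bigl(r^{-4}|\varphi|^2+r^{-2}|\nabla\varphi|^2\bigr)\,dy\le C\int_{B(x,r)}|\nabla^2\varphi|^2\,dy.
\]
\end{lemma}
\begin{proof}
By density we may assume that $\varphi$ is smooth and vanishes near $E$. Every circle about $x$ of radius at most $r$ meets $E$, so $\varphi$ and $\nabla\varphi$ vanish somewhere on it. Apply the one-dimensional Poincar\'e inequality on each circle and integrate over the radius.
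\end{proof}

On $Z(E)$, convergence of the Hessians in $L^2$ therefore implies convergence in $H^2_{\rm loc}$. It follows that \eqref{eq:state} has a unique solution and that $Y(E):=\Ai(X\cap Z(E))$ is a closed subspace of $L^2$. Let $P_E$ be the orthogonal projection onto it. The optimality condition reads $\sigma_E-\Sigma\perp Y(E)$. In particular, $\varphi_E$ is biharmonic in $\D\setminus E$.

If $E\subset E'$, then $\sigma_{E'}-\sigma_E$ belongs to $Y(E)$ and is orthogonal to $Y(E')$. For holes $E\subset E'\subset E''$ this gives
\begin{gather}
\sigma_{E'}-\sigma_E=(I-P_{E'})(\Ai\varphi-\sigma_E)\quad\text{for all }\varphi\in(\varphi_0+X)\cap Z(E'),\label{eq:projection}\\
\|\sigma_{E''}-\sigma_E\|^2=\|\sigma_{E''}-\sigma_{E'}\|^2+\|\sigma_{E'}-\sigma_E\|^2.\label{eq:pythagoras}
\end{gather}
The \emph{filling} $\widehat E$ of $E$ is the union of $E$ and the bounded components of $\R^2\setminus E$. On such a component $U$ the function $\varphi_E$ is biharmonic and belongs to $H^2_0(U)$, so it vanishes. Hence $\varphi_E\in Z(\widehat E)$ and $\sigma_{\widehat E}=\sigma_E$.

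\begin{lemma}\label{lem:size}
There are $c,C>0$, depending only on $\Sigma$, such that for every hole $E$:
\begin{itemize}
\item[(i)] $\|\sigma_E-\Sigma\|\ge c\diam E$,
\item[(ii)] $\|\sigma_E-\Sigma\|\le CR$ if $E\subset\overline B_R$ and $B_{2R}\subset\D$.
\end{itemize}
\end{lemma}
\begin{proof}
ad (i): Let $x_1,x_2\in E$ satisfy $|x_1-x_2|=\ell:=\diam E$, and let $0<\eps\le1/2$. We consider mean values over the two discs $B(x_i,\eps\ell)$. By Lemma~\ref{lem:poincare}, those of $\nabla\varphi_E$ are bounded by $C(\|\sigma_E-\Sigma\|+\eps\ell)$. By the usual Poincar\'e inequality on $B(x_1,2\ell)$, those of $\nabla(\varphi_E-\varphi_0)$ differ by at most $C\eps^{-1}\|\sigma_E-\Sigma\|$. Those of $\nabla\varphi_0$ differ by at least $c\ell$, since $\Sigma$ is invertible. Thus $c\ell\le C\eps^{-1}\|\sigma_E-\Sigma\|+C\eps\ell$, and we choose $\eps$ small.

ad (ii): Use $(1-\chi)\varphi_0$ in \eqref{eq:state}, where $\chi\in C_c^\infty(B_{2R})$ is a standard cut-off function equal to $1$ near $\overline B_R$.
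\end{proof}

The next lemma is a version of the stability theorems in \cite{Sv,Ch}.

\begin{lemma}\label{lem:stability}
Let holes $E_n$ converge to a hole $E$ in the Hausdorff distance. Then $\sigma_{E_n}-\Sigma\rightharpoonup\sigma_E-\Sigma$ in $L^2$. Consequently $J_W$ and $J_\infty$ are lower semicontinuous.
\end{lemma}
\begin{proof}
For large $n$ one fixed competitor is admissible in \eqref{eq:state}, so $\|\sigma_{E_n}-\Sigma\|$ is bounded. By Lemma~\ref{lem:poincare}, a subsequence of $\varphi_{E_n}$ converges weakly in $H^2_{\rm loc}$ to some $\varphi\in\varphi_0+X$.

We show that $\varphi\in Z(E)$. For small $\eps$ let $\{x_i\}$ be a maximal $\eps$-separated subset of $E$. Choose a smooth $\chi_\eps$ that equals $1$ on $\bigcup B(x_i,2\eps)$, is supported in $\bigcup B(x_i,3\eps)$, and satisfies $|\nabla^k\chi_\eps|\le C\eps^{-k}$ for $k\le2$. For large $n$ each $x_i$ is within $\eps$ of a point of $E_n$. The discs of radius $4\eps$ about these points have bounded overlap, and Lemma~\ref{lem:poincare} applied on them gives
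\[
\eps^{-2}\|\chi_\eps\varphi_{E_n}\|+\|\nabla^2(\chi_\eps\varphi_{E_n})\|\le C.
\]
The same bound follows for $\varphi$. Hence $\chi_\eps\varphi\rightharpoonup0$ in $H^2$ as $\eps\to0$. Since $(1-\chi_\eps)\varphi$ vanishes near $E$, Mazur's lemma yields $\varphi\in Z(E)$.

If $\psi\in X$ vanishes near $E$, then $\Ai\psi\in Y(E_n)$ for large $n$, and so $\Ai\varphi-\Sigma\perp\Ai\psi$. These fields $\Ai\psi$ are dense in $Y(E)$, and therefore $\varphi=\varphi_E$. Lower semicontinuity follows from the convexity of $\widetilde W$ and $\sigma_M$.
\end{proof}

We finish this section with the Saint-Venant estimate of \cite{KKLO}, in the form in which we use it.

\begin{lemma}\label{lem:decay}
Let $E$ be a hole with $\diam E\ge2$, and let $x_0$ be an interior point of $E$ with $B(x_0,1)\subset\D$. Let $0<\delta<1/2$ and $0<r\le\rho\le1$. If $F\in L^2$ vanishes on $B(x_0,\rho)$, then
\[
\|P_EF\|_{L^2(B(x_0,r))}\le C\,(r/\rho)^\delta\,\|F\|,
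\]
where $C$ depends only on $\delta$.
\end{lemma}
\begin{proof}
After a translation and a dilation we may assume $x_0=0$ and $\rho=1$. We first show that
\begin{equation}\label{eq:positive}
\int\Delta u\,\Delta(|x|^{-2\delta}u)\,dx\ge c_\delta\int|x|^{-2\delta}|\nabla^2u|^2\,dx\quad\text{for all }u\in H^2_0(B_1\setminus E).
\end{equation}
As the weight is smooth on the closure of $B_1\setminus E$, it suffices to consider $u\in C_c^\infty(B_1\setminus E)$. Write $x=e^\xi(\cos\vartheta,\sin\vartheta)$ and $u=e^{(1+\delta)\xi}w(\xi,\vartheta)$, and put $\delta_\pm:=1\pm\delta$. Integrating by parts, the left-hand side becomes
\begin{align*}
&\iint\bigl((\partial_\xi+\delta_+)^2w+w_{\vartheta\vartheta}\bigr)\bigl((\partial_\xi+\delta_-)^2w+w_{\vartheta\vartheta}\bigr)\,d\vartheta\,d\xi\\
&\qquad=\iint w_{\xi\xi}^2+2w_{\xi\vartheta}^2+(2-6\delta^2)w_\xi^2+(w_{\vartheta\vartheta}+\delta_+^2w)(w_{\vartheta\vartheta}+\delta_-^2w)\,d\vartheta\,d\xi.
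\end{align*}
For fixed $\xi$ the function $w(\xi,\cdot)$ vanishes near some angle $\vartheta_\xi$. It thus has compact support in $(\vartheta_\xi,\vartheta_\xi+2\pi)$. On this interval we expand it in the orthogonal basis $e^{ik\vartheta}$, $k\in\Z+\frac12$, and differentiate termwise. The last term then acts by the multiplier $(k^2-\delta_+^2)(k^2-\delta_-^2)$. This is at least $c_\delta(1+k^4)$, because $\frac12<\delta_-<\delta_+<\frac32$. So the integral controls $\|w\|_{H^2}^2$, which proves \eqref{eq:positive}.

Now write $P_EF=\Ai\psi$ with $\psi\in X\cap Z(E)$. Since $F=0$ on $B_1$, we have $\int\Delta\psi\,\Delta\zeta\,dx=0$ for all $\zeta\in H^2_0(B_1\setminus E)$. Let $\chi\in C_c^\infty(B_1)$ equal $1$ on $B_{1/2}$. Take $u=\chi\psi$ in \eqref{eq:positive} and subtract the equation with $\zeta=|x|^{-2\delta}\chi^2\psi$. The two integrands agree on $B_{1/2}$. Together with Lemma~\ref{lem:poincare} we obtain
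\[
\int_{B_{1/2}}|x|^{-2\delta}|\nabla^2\psi|^2\,dx\le C\|\psi\|_{H^2(B_1)}^2\le C\|F\|^2.
\]
This is the claim for $r\le1/2$. For $r>1/2$ it is trivial.
\end{proof}

\section{Enlargement of holes with stress control}\label{sec:enlarge}
In this section and the next we fix a hole $E$ such that
\begin{equation}\label{eq:standing}
\diam E\ge2,\qquad E\subset\overline B_R,\qquad B_{4R}\subset\D.
\end{equation}
We first introduce a family of enlargements of $E$ which, up to scaling, have only finitely many local geometries.

\begin{definition}
A \emph{mark} is a pair $b=(x_b,r_b)$ with $x_b\in E$ and $0<r_b\le1/100$. We put $U_b:=B(x_b,100r_b)$. For a finite set $\cF$ of marks let
\[
s_\cF(x):=\max_{b\in\cF}\Bigl(r_b-\frac{|x-x_b|}{100}\Bigr),\qquad U(\cF):=\bigcup_{b\in\cF}U_b.
\]
We call $\cF$ \emph{covering} if $s_\cF>0$ on $E$. In this case $E_\cF$ is the union of all closed discs $\overline B(z,\pi h)$ such that
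\begin{equation}\label{eq:discs}
h\in2^{\Z},\qquad z\in h\Z^2,\qquad|z-x|\le h\le s_\cF(x)\ \text{ for some }x\in E.
\end{equation}
We set $E_\emptyset:=E$ and abbreviate $\varphi_\cF:=\varphi_{E_\cF}$, $\sigma_\cF:=\sigma_{E_\cF}$ and $P_\cF:=P_{E_\cF}$.
\end{definition}

The function $s_\cF$ is Lipschitz with constant $1/100$, and $E_\cF$ increases with $\cF$. A disc in \eqref{eq:discs} contains $\overline B(x,2h)$ and is contained in $B(x,5h)$. Since for each $x\in E$ there is such a disc with $h>s_\cF(x)/2$, we have
\begin{equation}\label{eq:sandwich}
\bigcup_{x\in E}\overline B(x,s_\cF(x))\subset E_\cF\subset\bigcup_{x\in E}B(x,5s_\cF(x)).
\end{equation}
For the same reason the discs with $h\le s_\cF(x)/5$ can be omitted. Thus $E_\cF$ is a finite union of discs, each of which meets $E$, and so it is a hole.

Because $\pi^2$ is irrational, no two distinct circles in \eqref{eq:discs} are tangent. Near each point of $\partial E_\cF$ the body is therefore either bounded by a single circular arc, or is a corner of opening less than $\pi$ between two arcs. In particular, the filling of $E_\cF$ is a regular hole.

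We use the following classical estimate \cite{Ko,BR}. Let $S$ be a sector of opening less than $\pi$ with vertex $0$. If $\varphi\in H^2(S\cap B_1)$ is biharmonic, and $\varphi$ and $\nabla\varphi$ vanish on the sides of $S$, then
\begin{equation}\label{eq:corner}
\sup_{S\cap B_{1/2}}|\nabla^2\varphi|\le C_S\|\varphi\|_{H^2(S\cap B_1)}.
\end{equation}
The same local estimate holds at a corner between two circles. Indeed, the Kelvin transform $\varphi\mapsto|x|^2\varphi(x/|x|^2)$, centred at their other intersection point, preserves biharmonicity and straightens both circles.

\begin{lemma}\label{lem:local}
Let $\cF$ be covering and $y\notin E_\cF$. Suppose that $d:=\dist(y,E)\le1/2$, and let $\bar y\in E$ be a nearest point. Then, with an absolute constant $C$,
\[
|\sigma_\cF(y)|^2\le\frac{C}{d^2}\int_{B(\bar y,2d)}|\sigma_\cF|^2\,dx.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:sandwich} we have $s_\cF(\bar y)<d$. Consider a disc in \eqref{eq:discs} that meets $B(y,d/2)$. It contains a point at distance more than $d/2$ from $E$, so $5h>d/2$. Moreover,
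\[
h\le s_\cF(x)\le d+\frac{|x-\bar y|}{100}\le d+\frac{5h+3d/2}{100}.
\]
Hence $d/10<h<2d$.

Rescale by a power of $2$ so that $1\le d<2$, and translate by a vector of $2\Z^2$ so that $y\in[0,2]^2$. Let $V$ be the union of the discs that meet $B(y,d/2)$, and let $y'$ be a point of $\frac1{10}\Z^2$ nearest to $y$. There are only finitely many possible pairs $(V,y')$. In $B(y',1/4)$ the function $\varphi_\cF$ vanishes on $V$ and is biharmonic outside $V$. Interior estimates, estimates at smooth boundary points and \eqref{eq:corner} give
\[
\sup_{B(y',1/8)\setminus V}|\nabla^2\varphi_\cF|\le C\|\varphi_\cF\|_{H^2(B(y',1/4))},
\]
with one constant for all pairs. Since $y\in B(y',1/8)$ and $B(y',1/4)\subset B(\bar y,2d)$, the claim follows from Lemma~\ref{lem:poincare}.
\end{proof}

\begin{lemma}\label{lem:cutoff}
Let $\cF$ be covering and $\cG\subset\cF$, and let $\cF':=\cF\setminus\cG$ be covering or empty. Then
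\[
\sigma_\cF-\sigma_{\cF'}=(I-P_\cF)F
\]
for a field $F$ that satisfies, for every measurable set $S$,
\begin{equation}\label{eq:source}
\int_S|F|^2\,dx\le C_0\int_{S^+\cap\,U(\cG)}|\sigma_{\cF'}|^2\,dx,\qquad S^+:=\{x\mid\dist(x,S)\le20\max s_\cF\}.
\end{equation}
Here $C_0$ is an absolute constant. In particular,
\begin{equation}\label{eq:release}
\|\sigma_\cF-\sigma_{\cF'}\|^2\le C_0\int_{U(\cG)}|\sigma_{\cF'}|^2\,dx.
\end{equation}
\end{lemma}
\begin{proof}
Write $s:=s_\cF$. Let $T$ be the set of $x\in E$ at which the maximum defining $s$ is attained by a mark in $\cG$. On $E\setminus T$ we have $s=s_{\cF'}$, and therefore
\[
E_\cF\setminus E_{\cF'}\subset\bigcup_{x\in T}B(x,5s(x)).
\]
Choose a maximal family of points $x_i\in T$ such that the discs $B(x_i,s_i)$, $s_i:=s(x_i)$, are disjoint. It is finite. Each $x\in T$ satisfies $|x-x_i|<s(x)+s_i$ for some $i$. Then $s(x)\le\frac{101}{99}s_i$, and so $B(x,5s(x))\subset B(x_i,8s_i)$.

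The discs $B(x_i,10s_i)$ lie in $U(\cG)$, by the definition of $T$. On each of them $|s-s_i|\le s_i/10$. Hence those containing a given point have comparable radii, and their number is bounded by an absolute constant. Take standard cut-off functions $\chi_i\in C_c^\infty(B(x_i,10s_i))$ equal to $1$ on $B(x_i,8s_i)$, and put $\chi:=1-\prod_i(1-\chi_i)$. Then $\chi=1$ in a neighbourhood of $E_\cF\setminus E_{\cF'}$, and $|\nabla^k\chi|\le Cs_i^{-k}$ on $B(x_i,10s_i)$ for $k\le2$.

It follows that $(1-\chi)\varphi_{\cF'}\in(\varphi_0+X)\cap Z(E_\cF)$. By \eqref{eq:projection} we may take $F:=-\Ai(\chi\varphi_{\cF'})$. Lemma~\ref{lem:poincare} gives
\[
\int_{B(x_i,10s_i)}|F|^2\,dx\le C\int_{B(x_i,10s_i)}|\sigma_{\cF'}|^2\,dx.
\]
Summing over the discs that meet $S$ proves \eqref{eq:source}.
\end{proof}

We now select the enlargement. Every mark is given a price, and we maximise the released energy minus the total price. Since no mark can be added with profit, the new stress is controlled pointwise. Since no group of marks can be removed with profit, the perturbation decays. To state the result we introduce the maximal function
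\[
G(y):=\sup_{B\ni y}\Bigl(\frac1{|B|}\int_B|\sigma_E|^2\,dx\Bigr)^{1/2},
\]
where the supremum is taken over all discs containing $y$. Note that $|\sigma_E|\le G$ a.e.

\begin{theorem}\label{thm:enlarge}
Assume \eqref{eq:standing}. Let $0<\gamma<1/2$, $x_0\in E$ and $0<t\le10^{-4}$, and put
\begin{equation}\label{eq:m}
m:=\frac1t\Bigl(\int_{B(x_0,100t)}(1+|\sigma_E|^2)\,dx\Bigr)^{1/2}.
\end{equation}
Then there is a hole $E'\subset E+B_{5t}$ with regular filling which contains $\overline B(x_0,t)$ and a neighbourhood of $E$, and for which $e:=\sigma_{E'}-\sigma_E$ satisfies
\begin{itemize}
\item[(i)] $|e|\le C(G+m)$ a.e.,
\item[(ii)] $\|e\|_{L^2(\R^2\setminus B(x_0,r))}\le Cmt\,(1+r/t)^{-\gamma}$ for $0\le r\le1$.
\end{itemize}
The constant $C$ depends only on $\gamma$ and $\D$.
\end{theorem}
\begin{proof}
Let $\rho:=200t$ and let $n$ be the integer with $2^{n-1}\rho\le1<2^n\rho$. We divide the plane into the shells $S_0:=B(x_0,\rho)$,
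\[
S_j:=B(x_0,2^j\rho)\setminus B(x_0,2^{j-1}\rho)\quad(0<j<n),\qquad S_n:=\R^2\setminus B(x_0,2^{n-1}\rho).
\]
As $\sigma_E=0$ a.e.\ on $E$, we can choose $0<\eps<t$ such that
\begin{equation}\label{eq:eps}
\|\sigma_E\|_{L^2(E+B_{100\eps})}\le2^{-n}mt.
\end{equation}
Let $N\subset E$ be a finite set with $E\subset N+B_\eps$, and put
\[
\cF_0:=\{(x_0,t)\}\cup\{(x,\eps)\mid x\in N\},\qquad
\cF_1:=\cF_0\cup\{(x,r)\mid x\in N,\ r\in2^\Z,\ \eps<r\le\tfrac1{100}\}.
\]
On $E$ we have $s_{\cF_0}\ge0.99\,\eps$, so every finite set of marks containing $\cF_0$ is covering. The price of a mark is
\[
c(b):=\int_{U_b}(|\sigma_E|^2+m^2)\,dx.
\]
Let $L\ge4C_0$ be a constant, to be fixed below in terms of $\gamma$ alone. Among the finitely many sets with $\cF_0\subset\cF\subset\cF_1$, let $\cF$ maximise
\[
\Phi(\cF):=\|\sigma_\cF-\sigma_E\|^2-L\sum_{b\in\cF\setminus\cF_0}c(b).
\]
We claim that $E':=E_\cF$ has the required properties.

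Write $c_*:=\sum_{b\in\cF\setminus\cF_0}c(b)$. By \eqref{eq:m} and \eqref{eq:eps} we have $\int_{U(\cF)}|\sigma_E|^2\,dx\le2m^2t^2+c_*$. From $\Phi(\cF)\ge\Phi(\cF_0)\ge0$ and \eqref{eq:release} with $\cG=\cF$ we infer
\[
Lc_*\le\|e\|^2\le C_0(2m^2t^2+c_*).
\]
Therefore
\begin{equation}\label{eq:total}
c_*\le m^2t^2,\qquad\|\sigma_E\|_{L^2(U(\cF))}\le2mt,\qquad\|e\|\le Cmt.
\end{equation}
Since $c(b)\ge m^2|U_b|$, every mark in $\cF$ has $r_b\le t$. Hence $\max s_\cF=s_\cF(x_0)=t$, and the geometric assertions follow from \eqref{eq:sandwich}. We prove (ii) first, because this determines $L$.

ad (ii): In this part the constants do not depend on $L$. Put
\[
a_j:=\|\sigma_E\|_{L^2(S_j\cap U(\cF))},\qquad a_*:=\max_{0\le j\le n}2^{\gamma j}a_j,
\]
and fix $\delta\in(\gamma,1/2)$. Let $\cF_0\subset\cF'\subset\cF$. By Lemma~\ref{lem:decay} and the self-adjointness of $P_{\cF'}$, the operator $1_{S_j}(I-P_{\cF'})1_{S_k}$ has norm at most $C2^{-\delta|j-k|}$. We apply Lemma~\ref{lem:cutoff} to $\cF'$, removing all of its marks. Since $S_k^+$ meets only $S_k$ and the adjacent shells, we obtain
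\begin{equation}\label{eq:shell}
\|\sigma_{\cF'}-\sigma_E\|_{L^2(S_j)}\le C\sum_{k=0}^n2^{-\delta|j-k|}a_k\le Ca_*2^{-\gamma j}.
\end{equation}

For $1\le j\le n$ let $\cG_j$ be the set of $b\in\cF\setminus\cF_0$ for which $U_b$ meets $S_j$, and let $c_j:=\sum_{b\in\cG_j}c(b)$. As $\diam U_b\le\rho$, the set $U(\cG_j)$ meets only $S_j$ and the adjacent shells. We use $\Phi(\cF)\ge\Phi(\cF\setminus\cG_j)$ together with \eqref{eq:pythagoras}, then \eqref{eq:release}, and finally \eqref{eq:shell} for $\cF'=\cF\setminus\cG_j$. This gives
\[
Lc_j\le\|\sigma_\cF-\sigma_{\cF\setminus\cG_j}\|^2\le C_0\int_{U(\cG_j)}|\sigma_{\cF\setminus\cG_j}|^2\,dx\le2C_0c_j+Ca_*^22^{-2\gamma j}.
\]
Thus $c_j\le CL^{-1}a_*^22^{-2\gamma j}$. For $j\ge1$ the set $S_j\cap U(\cF)$ is contained in $U(\cG_j)\cup(E+B_{100\eps})$, so $a_j\le c_j^{1/2}+2^{-n}mt$. Moreover $a_0\le2mt$ by \eqref{eq:total}. Altogether,
\[
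a_*\le CL^{-1/2}a_*+2mt.
\]
We fix $L$ so that $CL^{-1/2}\le1/2$. Then $a_*\le4mt$, and (ii) follows by summing \eqref{eq:shell}, with $\cF'=\cF$, over the indices with $2^j\rho>r$.

ad (i): On $E'$ we have $e=-\sigma_E$, and outside $\D$ we have $e=0$. Let $y\in\D\setminus E'$, and let $d$ and $\bar y$ be its distance to $E$ and a nearest point. Then $d>s_\cF(\bar y)\ge0.99\,\eps$.

Suppose first that $d\le10^{-3}$. Choose $x\in N$ with $|x-\bar y|<\eps$ and $r\in2^\Z$ with $4d\le r<8d$. The mark $b:=(x,r)$ belongs to $\cF_1$, and $s_{\cF\cup\{b\}}(\bar y)\ge2d$. By \eqref{eq:sandwich}, the stress $\sigma_{\cF\cup\{b\}}$ vanishes on $B(\bar y,2d)$. The inequality $\Phi(\cF\cup\{b\})\le\Phi(\cF)$ and \eqref{eq:pythagoras} now yield
\[
\int_{B(\bar y,2d)}|\sigma_\cF|^2\,dx\le\|\sigma_{\cF\cup\{b\}}-\sigma_\cF\|^2\le Lc(b)\le Cd^2\bigl(G(y)^2+m^2\bigr),
\]
where we used $y\in U_b$. The claim follows from Lemma~\ref{lem:local}.

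If $d>10^{-3}$, then $\dist(y,E')\ge5\cdot10^{-4}$. The function $\varphi_\cF-\varphi_E$ is biharmonic in $\D\setminus E'$ and, if $\D$ is a disc, affine outside $\D$. Interior estimates and estimates at the smooth boundary $\partial\D$ give $|e(y)|\le C\|e\|\le Cm$.
\end{proof}

\section{Variation of the cost functional}\label{sec:cost}
We keep the notation of Theorem~\ref{thm:enlarge} and put $Q:=B(x_0,3R)$. From now on constants may also depend on $R$, $\Sigma$ and the integrand.

\begin{lemma}\label{lem:cost}
The holes $E'$ of Theorem~\ref{thm:enlarge} have the following properties.
\begin{itemize}
\item[(i)] Let $W$ satisfy Assumption~\ref{ass:W} and let $J_\infty(E)<\infty$. Then $J_W(E)<\infty$ and
\[
J_W(E')\le J_W(E)+Ct^{1+\gamma},
\]
where $C$ depends on $J_\infty(E)$ but not on $t$.
\item[(ii)] Let $p>2$, $J_p(E)<\infty$ and $0<\theta<\gamma$. If
\begin{equation}\label{eq:morrey}
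\|(1+G)^{p-1}\|_{L^2(B(x_0,r))}\le\Lambda r^\theta\quad\text{for }0<r\le3R,
\end{equation}
then $J_p(E')\le J_p(E)+C\Lambda\,m\,t^{1+\theta}$, where $C$ does not depend on $E$, $\Lambda$ or $t$.
\item[(iii)] If $p>2$ and $J_p(E)<\infty$, then $J_p(E')\to J_p(E)$ as $t\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
We start with the region outside $Q$, whose distance to $E'$ is at least $1/2$. By Lemma~\ref{lem:size}(ii) and elliptic estimates, $\sigma_E-\Sigma$ and $\sigma_{E'}-\Sigma$ are bounded by $C$ in $L^2\cap L^\infty$ of this region. The function $\widetilde W$ is convex and satisfies $0\le\widetilde W(\tau)\le C|\tau-\Sigma|^2$ on bounded sets. On bounded sets we therefore have
\[
|\widetilde W(\tau)-\widetilde W(\tau')|\le C(|\tau-\Sigma|+|\tau'-\Sigma|)\,|\tau-\tau'|.
\]
Theorem~\ref{thm:enlarge}(ii) with $r=1$ gives
\begin{equation}\label{eq:far}
\int_{\D\setminus Q}|\widetilde W(\sigma_{E'})-\widetilde W(\sigma_E)|\,dx\le Cmt^{1+\gamma}.
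\end{equation}
Next we split $Q$ into $B(x_0,t)$ and dyadic annuli. For every $f\ge0$, the Cauchy--Schwarz inequality and Theorem~\ref{thm:enlarge}(ii) give
\begin{equation}\label{eq:near}
\int_Qf|e|\,dx\le Cmt\sum_{j\ge0,\ 2^jt\le6R}2^{-\gamma j}\,\|f\|_{L^2(Q\cap B(x_0,2^jt))}.
\end{equation}

ad (i): Since $\sigma_E$ is bounded, $J_W(E)\le C\|\sigma_E-\Sigma\|^2<\infty$. The quantities $G$ and $m$ are bounded uniformly in $t$, and by Theorem~\ref{thm:enlarge}(i) so is $e$. Hence $|\widetilde W(\sigma_{E'})-\widetilde W(\sigma_E)|\le C|e|$. For $f=1$ the right-hand side of \eqref{eq:near} is at most $Cmt^{1+\gamma}$. Adding \eqref{eq:far} proves the claim.

ad (ii): Distinguishing the cases $G\ge m$ and $G<m$ in Theorem~\ref{thm:enlarge}(i), we find
\begin{equation}\label{eq:split}
|e|^p\le C\min\{G,|e|\}^p+Cm^{p-2}|e|^2.
\end{equation}
Consequently
\[
|\widetilde W(\sigma_{E'})-\widetilde W(\sigma_E)|\le C(1+G)^{p-1}|e|+Cm^{p-2}|e|^2.
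\]
By \eqref{eq:near}, \eqref{eq:morrey} and $\theta<\gamma$, the integral of the first term over $Q$ is at most $C\Lambda mt^{1+\theta}$. The integral of the second is at most $Cm^pt^2$. On $B(x_0,t)$ we have $1+G\ge cm$, so \eqref{eq:morrey} with $r=t$ gives $m^{p-1}t\le C\Lambda t^\theta$. The second term thus obeys the same bound as the first. So does \eqref{eq:far}, because \eqref{eq:morrey} with $r=1$ implies $\Lambda\ge1$.

ad (iii): The stress $\sigma_E$ belongs to $L^p(Q)$ and is bounded outside $Q$. As $p>2$, the maximal theorem gives $G\in L^p(Q)$. By H\"older's inequality,
\[
m^pt^2\le C\int_{B(x_0,100t)}(1+|\sigma_E|^p)\,dx\to0.
\]
In particular $\|e\|\le Cmt\to0$. Now \eqref{eq:split} and dominated convergence show that $e\to0$ in $L^p(Q)$. Together with \eqref{eq:far} this proves the claim.
\end{proof}

\section{Lower bounds for the peak stress}\label{sec:lower}
\subsection{General integrands}
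Let $\D=\R^2$. Problem \eqref{eq:state} is invariant under translations and dilations, so that
\[
J_W(z+\ell E)=\ell^2J_W(E)\quad\text{for all }z\in\R^2,\ \ell>0.
\]
Every $E\in\cA$ satisfies \eqref{eq:standing} for some $R$. We apply Theorem~\ref{thm:enlarge} with $x_0$ a tip of $K$. Then $E'$ contains the crack prolonged by $t$. Let $E_t$ be the image of $E'$ under the homothety with ratio $2/(2+t)$ centred at the other tip. Then
\begin{equation}\label{eq:shrink}
E_t\in\cA,\qquad\widehat{E_t}\in\cA_{\rm reg},\qquad J_W(\widehat{E_t})=J_W(E_t)\le\frac{J_W(E')}{1+t},
\end{equation}
and $E_t\to E$ in the Hausdorff distance as $t\to0$.

\begin{theorem}\label{thm:general}
Let $\D=\R^2$, $\det\Sigma\neq0$, and let $W$ satisfy Assumption~\ref{ass:W}.
\begin{itemize}
\item[(i)] $J_W$ attains its minimum on $\cA$, and the minimum is positive and finite.
\item[(ii)] No $E\in\cA$ with $J_\infty(E)<\infty$ is a local minimiser of $J_W$ on $\cA$ for the Hausdorff distance. In particular, every minimiser has infinite peak stress.
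\item[(iii)] $J_\infty(E_n)\to\infty$ for every minimising sequence of $J_W$ in $\cA$, and for every minimising sequence in $\cA_{\rm reg}$.
\end{itemize}
\end{theorem}
\begin{proof}
ad (i): The disc $\overline B_1$ has finite cost. By Assumption~\ref{ass:W} and Lemma~\ref{lem:size}(i) we have $J_W(E)\ge c(\diam E)^2$. Hence the infimum is positive, and admissible holes of bounded cost lie in a fixed disc. Blaschke's selection theorem provides a Hausdorff limit of a minimising subsequence. This limit is connected and contains $K$, and by Lemma~\ref{lem:stability} it is a minimiser.

ad (ii): By Lemma~\ref{lem:cost}(i) and \eqref{eq:shrink},
\[
J_W(E_t)\le\frac{J_W(E)+Ct^{1+\gamma}}{1+t}<J_W(E)
\]
for all small $t$, because $0<J_W(E)<\infty$.

ad (iii): Otherwise a subsequence with bounded peak stress converges to some $E\in\cA$. By Lemma~\ref{lem:stability}, $J_\infty(E)<\infty$ and $J_W(E)$ does not exceed the infimum in question. By the proof of (ii), $\widehat{E_t}\in\cA_{\rm reg}$ has a strictly smaller cost for small $t$. This is a contradiction.
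\end{proof}

\begin{remark}
Theorem~\ref{thm:general} remains true if material has a price, that is, for $J_W(E)-\alpha|E|$ with $0\le\alpha<\widetilde W(0)$. Since $J_W(E)\ge\widetilde W(0)|E|$, this functional is comparable to $J_W$. The new term is lower semicontinuous, has the same scaling, and does not increase when the hole is enlarged or filled.
\end{remark}

\subsection{$p$-norm approach}
For powers of the von Mises stress we can bound the strength of the singularity from below.

\begin{theorem}\label{thm:pnorm}
Let $\D=\R^2$, $\det\Sigma\ne0$ and $2<p<\infty$, and put $v:=\min_\cA J_p$.
\begin{itemize}
\item[(i)] The infimum of $J_p$ over $\cA_{\rm reg}$ equals $v$.
\item[(ii)] Every minimiser $E$ satisfies $\sigma_E\notin L^{2p}_{\rm loc}$. If $\sigma_E$ belongs locally to the weak space $L^{2p,\infty}$, then there are $c,C>0$ such that, at both tips $x_0$ of $K$ and for all small $r$,
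\begin{equation}\label{eq:rate}
c\,r^{-1/p}\le\Bigl(\frac1{\pi r^2}\int_{B(x_0,r)}|\sigma_E|^2\,dx\Bigr)^{1/2}\le C\,r^{-1/p}.
\end{equation}
\item[(iii)] For every $\kappa>3p/2$ there is $c>0$ such that
\[
J_p(E)-v\ge c\,J_\infty(E)^{-\kappa}\quad\text{for all }E\in\cA.
\]
\end{itemize}
\end{theorem}
\begin{proof}
ad (i): Apply Lemma~\ref{lem:cost}(iii) to a minimiser and fill the holes $E'$.

For the other two items we combine \eqref{eq:shrink} with Lemma~\ref{lem:cost}(ii), choosing $\gamma\in(\theta,1/2)$. Whenever $E\in\cA$ has finite cost and \eqref{eq:morrey} holds at a tip with some $\theta\in(0,1/2)$, we obtain
\begin{equation}\label{eq:key}
vt\le J_p(E)-v+C\Lambda\,m\,t^{1+\theta}\quad\text{for }0<t\le10^{-4}.
\end{equation}

ad (ii): Suppose that $\sigma_E$ is locally in $L^{2p,\infty}$. It is bounded outside $Q$, and the Hardy--Littlewood maximal operator is bounded on $L^{p,\infty}$. Hence $G\in L^{2p,\infty}(Q)$. For $0<q<2p$ this implies
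\begin{equation}\label{eq:kolmogorov}
\int_{B(x_0,r)}(1+G)^q\,dx\le C_q\,r^{2-q/p}\quad\text{for }0<r\le3R.
\end{equation}
The choice $q=2$ gives the upper bound in \eqref{eq:rate}. The choice $q=2p-2$ gives \eqref{eq:morrey} with $\theta=1/p<1/2$. As $J_p(E)=v$, inequality \eqref{eq:key} shows that $m\ge ct^{-1/p}$. In view of \eqref{eq:m}, this is the lower bound in \eqref{eq:rate}.

If $\sigma_E$ were in $L^{2p}_{\rm loc}$, then \eqref{eq:rate} would hold. But its middle term would be $o(r^{-1/p})$ by H\"older's inequality, which is impossible.

ad (iii): We may assume that $M:=J_\infty(E)$ is finite. Since $\sigma_E-\Sigma\in L^2(\R^2)$, we have $M\ge\sigma_M(\Sigma)>0$. It therefore suffices to consider holes with $J_p(E)\le v+1$. These satisfy \eqref{eq:standing} with a common $R$, and the maximal theorem gives $\|1+G\|_{L^p(Q)}\le C$. Moreover $1+G\le CM$ and $m\le CM$.

Let $\theta\in(0,1/2)$ be defined by $\kappa=p(1+\theta)/(2\theta)$. For $r\le3R$ we have
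\[
\int_{B(x_0,r)}(1+G)^{2p-2}\,dx\le C\min\{M^{2p-2}r^2,\,M^{p-2}\}\le CM^{p-2+p\theta}r^{2\theta}.
\]
So \eqref{eq:morrey} holds with $\Lambda=CM^{\kappa\theta-1}$, and \eqref{eq:key} becomes
\[
J_p(E)-v\ge t\,\bigl(v-C(M^\kappa t)^\theta\bigr).
\]
Taking $t=cM^{-\kappa}$ with a sufficiently small $c$ completes the proof.
\end{proof}

The design domain $\R^2\setminus K$ is not Lipschitz. The next statement shows that the ratio of the peak stresses is also unbounded among smooth design domains, for instance the complements of thin ellipses.

\begin{corollary}\label{cor:thin}
Under the assumptions of Theorem~\ref{thm:pnorm}, for every $M>0$ there is $\eps\in(0,1)$ with the following property. Let $K'$ be compact with $K\subset K'\subset K+B_\eps$. Then every hole $E\supset K'$ whose cost $J_p(E)$ is within $\eps$ of the infimum over such holes satisfies $J_\infty(E)>M$. On the other hand, the disc $\overline B_2$ contains $K'$ and has a finite peak stress that does not depend on $M$.
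\end{corollary}
\begin{proof}
By Theorem~\ref{thm:pnorm}(iii) there is $\eta\in(0,1)$ such that $J_\infty(E)>M$ whenever $E\in\cA$ and $J_p(E)\le v+2\eta$. Lemma~\ref{lem:cost}(iii), applied to a minimiser, gives a hole $E'$ that contains a neighbourhood of $K$ and satisfies $J_p(E')\le v+\eta$. Choose $\eps\le\eta$ with $K+B_\eps\subset E'$.
\end{proof}

\begin{remark}\label{rem:sharp}
For $p=2$ we have $J_2(E)=\|\sigma_E-\Sigma\|^2=J_2(K)+\|\sigma_E-\sigma_K\|^2$ on $\cA$. Every minimiser thus has the stress of the crack itself, which behaves like $r^{-1/2}$ at the tips and lies locally in $L^{4,\infty}$ but not in $L^4$. The exponent $2p$ is therefore exact for $p=2$. For $p>2$ we do not know whether minimisers belong locally to $L^{2p,\infty}$.

If a minimiser is a curvilinear polygon, then Theorem~\ref{thm:pnorm}(ii) and the corner asymptotics of \cite{Wi,Ko} show that the body has a re-entrant corner whose leading stress exponent is at most $-1/p$. For $p=6$, the value used for the L-bracket in \cite{BS}, this requires an opening of about $198^\circ$ or more.
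\end{remark}

\subsection{Bounded plates}
In a bounded plate $J_p$ is the ordinary $p$-norm functional, but the scaling invariance is lost. We replace it by varying the length of the crack.

\begin{theorem}\label{thm:bounded}
Let $\D=B_1$, $\det\Sigma\ne0$ and $2<p<\infty$. Let $\cA_a$ be the set of holes containing $[0,a]\times\{0\}$. The disc $\overline B_a\in\cA_a$ has a peak stress bounded uniformly for $0<a\le1/4$. However, every interval $(0,a_0)$ contains uncountably many $a$ for which the following holds.
\begin{itemize}
\item[(i)] $J_p$ attains its minimum on $\cA_a$, and the minimum equals the infimum over the regular holes in $\cA_a$.
\item[(ii)] Every minimiser $E$ satisfies $\sigma_E\notin L^{2p}(\D)$, and $J_\infty(E_n)\to\infty$ along every minimising sequence.
\end{itemize}
\end{theorem}
\begin{proof}
For $E=\overline B_a$, Lemma~\ref{lem:size}(ii) gives $\|\sigma_E-\Sigma\|\le Ca$. Elliptic estimates on discs of radius comparable to $a$ then give $|\sigma_E|\le C$. This proves the first assertion. Together with Lemma~\ref{lem:size}(i) it shows that $v(a):=\inf_{\cA_a}J_p$ satisfies
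\begin{equation}\label{eq:value}
ca^2\le v(a)\le Ca^2.
\end{equation}
It also shows that every $E\in\cA_a$ with $J_p(E)\le2v(a)$ lies in $\overline B_{C_1a}$, for a constant $C_1\ge1$. We may assume $4C_1a_0<1$. After a dilation by $2/a$, these holes satisfy \eqref{eq:standing}.

ad (i): This holds for all $a<a_0$, by Blaschke's theorem, Lemma~\ref{lem:stability} and Lemma~\ref{lem:cost}(iii).

ad (ii): The function $v$ is nondecreasing. It is left-continuous by Lemma~\ref{lem:stability}, applied to a convergent subsequence of minimisers for $a_n\nearrow a$. Now let $E$ be a minimiser for $a$. Dilate by $2/a$, apply Theorem~\ref{thm:enlarge} at $x_0=(2,0)$, and scale back. The resulting hole belongs to $\cA_{a+at/2}$. Hence $v$ is right-continuous by Lemma~\ref{lem:cost}(iii).

Suppose that $\sigma_E\in L^{2p}(\D)$. As in \eqref{eq:kolmogorov}, condition \eqref{eq:morrey} holds with $\theta=1/p$, and H\"older's inequality gives $m=o(t^{-1/p})$. By Lemma~\ref{lem:cost}(ii),
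\[
v(a)\le v(a+at/2)\le v(a)+o(t).
\]
So $v$ has right derivative zero at every $a$ that admits a minimiser with stress in $L^{2p}(\D)$. A continuous function whose right derivative vanishes outside a countable set is constant. By \eqref{eq:value}, $v$ is not constant on $(0,a_0)$. Thus, for uncountably many $a$, no minimiser has its stress in $L^{2p}(\D)$. For these $a$ no minimising sequence has a subsequence with bounded peak stress, since by Lemma~\ref{lem:stability} its limit points would be minimisers with bounded stress.
\end{proof}

\section{Conclusion and outlook}
The advantage of the max-norm approach observed in \cite{BS} has no general upper bound. For one connected hole around a crack in an infinite plate, no finite exponent $p\ge2$ and no exponential aggregate produces an optimal design with bounded stress, although a circle has bounded stress. The peak necessarily diverges as the regularised problem is solved more accurately.

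The result is two-dimensional and uses the connectedness of the hole. It does not cover a prescribed volume or the two numerical examples of \cite{BS}. It remains open whether the peak stress is infinite at a fixed Lipschitz corner of the design domain, and whether Theorem~\ref{thm:bounded} holds for all short cracks. It would also be interesting to decide whether minimisers always satisfy \eqref{eq:rate}. Rounding a singularity of that strength suggests that the range $\kappa>3p/2$ in Theorem~\ref{thm:pnorm}(iii) can be extended to $\kappa\ge p$.

\end{document}
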